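\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\T}{^{\sf T}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Reconstructing the Training Data of\\ Kernel Learners in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized kernel learners exchange random feature parameters in place of data, on the premise that a sum of nonlinear features cannot be inverted. We give an algorithm, named NPR, that inverts it. NPR needs only values of a Gaussian kernel machine, accurate to an inverse polynomial, and unlabeled samples from the population of the training inputs. In polynomial time it recovers every training input that the model cannot do without, provided that the kernel is at least inverse polynomial across the data domain. The input distribution, the dimension, the signs of the coefficients and the training algorithm are arbitrary. Earlier guarantees for this type of access assume exact values and a global minimizer of a nonconvex loss. We also prove that the population samples and the condition on the kernel cannot be dropped. As an application, one participant in distributed online multiple kernel learning can recover the inputs of learners anywhere in a connected network from its own iterates. The number of random features that suffices is polynomial and does not depend on the horizon.
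\end{abstract}

\section{Introduction}

Networks of sensors and mobile devices often have to learn a common nonlinear function from streams that their owners do not wish to disclose. A kernel model is unsuitable for exchange, because it is stored as a list of training inputs. Random features (RFs) \cite{rahimi} replace this list by a vector of fixed length, and many decentralized methods are built on them \cite{bouboulis,coke,chae}. In particular, Chae and Hong \cite{chae} proposed distributed online multiple kernel learning (DOMKL), which runs the online alternating direction method of multipliers (ADMM) for each kernel in a dictionary. They count privacy among its two main advantages and attribute it to the nonlinearity of the feature map. No proof is given. The question behind their claim is whether anyone can efficiently find $x_1,\dots,x_n$ from a signed sum $\sum_j\alpha_jz(x_j)$ of their features.

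Known attacks on decentralized learning \cite{pasquini,elmrini} do not settle this question. They isolate the gradient of one participant and pass it to a heuristic inversion routine. For trained models, reconstruction by optimization works well in experiments \cite{haim}, and there is theory for infinite width \cite{loo} and finite width \cite{iurada,tansley}. For example, Iurada et al.\ \cite{iurada} show that the span of the training features identifies sub-Gaussian inputs in dimension $d$ when $n=O(d)$. The closest work is that of Barzilai et al.\ \cite{barzilai}, whose attacker queries a kernel machine at unlabeled points resembling the training data. They prove that more than $n(d+2)$ \emph{exact} values determine the inputs, as the \emph{global} minimizer of a nonconvex loss. Their theorem covers many kernels, but it bounds neither the running time nor the effect of noise. Noise is unavoidable in our setting, since $M$ random features reproduce the kernel only to accuracy about $M^{-1/2}$.

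Efficient methods are known in more restricted situations. The tensor attack on network gradients in \cite{wang} handles far fewer samples than dimensions. The attack in \cite{levi} applies to distributions designed by the adversary. Matrix pencil methods \cite{hua} and their high-dimensional versions \cite{huang} need Fourier measurements at chosen frequencies, which a kernel model does not supply. Explicit moment tensors of order $\log n$ have $d^{\log n}$ entries. This cost has been removed for mixtures with \emph{positive} weights \cite{liu,dk}, but regression coefficients have both signs, and all moments of low order may cancel. To our knowledge, no polynomial-time reconstruction guarantee was known for kernel machines on general data.

In this work we provide one. The contributions are as follows.
\begin{itemize}
\item We propose Nystr\"om pencil reconstruction (NPR). For inputs from any distribution on a ball of radius $r$ bandwidths, it recovers every input of \emph{exposure} at least $\Delta$. The exposure is the distance from the model to the models that can be built on the other inputs. The running time and the inverse of the tolerated noise are polynomial in $n$, $d$, $e^{r^2}$, $1/\Delta$ and the inverse accuracy (Theorem~\ref{thm:main}). The remaining inputs may be arbitrarily ill conditioned.
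\item We apply NPR to DOMKL. A learner that follows the protocol recovers the exposed inputs of every other learner, at any distance, from the difference of two of its own iterates (Theorem~\ref{thm:domkl}).
\item We show that exposure, the exponential dependence on $r^2$, and access to population samples are each needed (Theorem~\ref{thm:lower}). The last point explains why queries should be derived from data-like points, whereas the uniqueness theorem of \cite{barzilai} holds for every query density.
\end{itemize}
The degree of our polynomials is an absolute constant, but it is very large and we have not optimized it. The results show that nonlinearity is not a computational barrier. They do not give a practical attack for small values such as the $M=50$ used in the experiments of \cite{chae}.

Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:methods} describes NPR. The main theorems are stated and proved in Section~\ref{sec:analysis}. Section~\ref{sec:examples} bounds the exposure for common types of data, and Section~\ref{sec:con} concludes.

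\emph{Notations:} We write $[n]=\{1,\dots,n\}$ and $\im=\sqrt{-1}$. The standard basis of $\RR^d$ is $e_1,\dots,e_d$, and $e_0=0$. The $c$th coordinate of $x_j$ is $x_{j,c}$, and $\delta_{ij}$ is the Kronecker symbol. Vectors carry the Euclidean norm and matrices the operator norm. Time is counted in real arithmetic, with exponentials, logarithms and matrix decompositions at their usual costs.

\section{Preliminaries}\label{sec:pre}

Let $\kappa(x,y)=\exp(-\|x-y\|^2/2\sigma^2)$, and let $\Hc$ be its reproducing kernel Hilbert space (RKHS). A \emph{kernel machine} on inputs $x_1,\dots,x_n\in\RR^d$ is a function
\begin{equation}\label{eq:f}
f=\sum_{j\in I}\alpha_j\,\kappa(x_j,\cdot),\qquad I\subseteq[n].
\end{equation}
Equal inputs are merged and zero coefficients dropped. The remaining points $x_j$, $j\in I$, are the \emph{centers}. Kernel ridge regression, support vector machines without offset, and gradient methods started at zero all produce such functions. The \emph{leave-one-out distance} and the \emph{exposure} of a center $x_i$ are
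\begin{equation}
\tau_i=\operatorname{dist}_{\Hc}\big(\kappa(x_i,\cdot),V_i\big),\qquad
\Delta_i=\operatorname{dist}_{\Hc}(f,V_i)=|\alpha_i|\,\tau_i,
\end{equation}
where $V_i=\operatorname{span}\{\kappa(x_j,\cdot):j\in I,\ j\ne i\}$.

Given independent frequencies $\omega_1,\dots,\omega_M\sim N(0,\sigma^{-2}\mathrm{Id})$, the RF map is
\[
z(x)=M^{-1/2}\big(\sin\omega_l\T x,\ \cos\omega_l\T x\big)_{l\in[M]} .
\]
It satisfies $\|z(x)\|=1$ and $\EE\,z(x)\T z(y)=\kappa(x,y)$.

In DOMKL \cite{chae}, $K\ge2$ learners sit on a connected graph and share the frequencies. Learner $k$ has neighbors $\Nc_k$ and receives $(x_{k,t},y_{k,t})$ in round $t$. For each kernel of the dictionary separately, it starts from $\theta_{k,1}=\lambda_{k,1}=0$ and computes
\begin{align}
\theta_{k,t+1}&=\argmin_\theta\ \Lc(\theta\T z(x_{k,t}),y_{k,t})+\lambda_{k,t}\T\theta
+\frac{\rho}{2}\sum_{j\in\Nc_k}\Big\|\theta-\frac{\theta_{k,t}+\theta_{j,t}}2\Big\|^2+\frac{\eta}{2}\|\theta-\theta_{k,t}\|^2,\label{eq:theta}\\
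\lambda_{k,t+1}&=\lambda_{k,t}+\frac\rho2\sum_{j\in\Nc_k}(\theta_{k,t+1}-\theta_{j,t+1}).\label{eq:lambda}
\end{align}
The loss $\Lc$ is convex and differentiable in its first argument. We call $g_{k,t}=-\Lc'(\theta_{k,t+1}\T z(x_{k,t}),y_{k,t})$ the \emph{residual}. We assume $0<\eta\le\rho$, which covers both the analysis and the main experiments of \cite{chae}.

The proofs use two further spaces. Put $E_x(y)=e^{\ip xy}$. Let $\Fc$ be the RKHS of $e^{\ip xy}$, with norm $\|\cdot\|$. Its monomials are orthogonal and $\|y_c^k\|^2=k!$. Hence the dilation $h\mapsto h(t\,\cdot)$ is a contraction for $0\le t\le1$. Let $\|\cdot\|_*$ be the norm in the RKHS of $e^{2\ip xy}$, so that $\ip{E_\xi}{E_{\xi'}}_*=e^{\ip\xi{\xi'}/2}$. The reproducing property and Aronszajn's theorem on products of kernels \cite{aronszajn} give
\begin{equation}\label{eq:rkhs}
|h(y)|\le e^{\|y\|^2/2}\|h\|,\qquad |h(y)|\le e^{\|y\|^2}\|h\|_*,\qquad \|hh'\|_*\le\|h\|\,\|h'\|.
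\end{equation}
Taking $h'=1$ shows that $\|h\|_*\le\|h\|$.

\section{Methods}\label{sec:methods}

The attacker can query $f$ with a small error and holds unlabeled \emph{side samples} $s_1,\dots,s_m$. We first describe NPR and then express the iterates of DOMKL in the form that NPR accepts.

\subsection{The Proposed NPR}

Translate and rescale so that $\sigma=1$ and the data lie in the ball of radius $r$ about the origin. Then
\begin{equation}\label{eq:F}
F(y):=e^{\|y\|^2/2}f(y)=\sum_{j\in I}\beta_jE_y(x_j),\qquad \beta_j=\alpha_je^{-\|x_j\|^2/2}.
\end{equation}
For any family $Z$ of nodes, the matrix $[F(\xi+\xi')]_{\xi,\xi'\in Z}$ has one rank-one term per center. Shifting the argument by $e_c$ multiplies the $j$th term by $e^{x_{j,c}}$. As in the matrix pencil method \cite{hua}, the center $x_i$ therefore appears as a joint generalized eigenvalue, provided that some combination of the functions $E_\xi$ is close to one at $x_i$ and close to zero at the other centers.

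The main difficulty is to find polynomially many nodes for which such a combination exists with small norm. The side samples alone give a Nystr\"om approximation \cite{williams} of $E_x$. It is accurate at a fresh random point, but it can be far off at $x$ itself, which is the value that matters. We repair this with the identity
\begin{equation}\label{eq:key}
E_x(y)=e^{\|x\|^2}+\ip{x}{y-x}\int_0^1e^{(1-t)\|x\|^2}E_x(ty)\,dt .
\end{equation}
We insert the Nystr\"om approximation only under the integral. Its error is small at the other inputs, and at $y=x$ it is multiplied by zero. The resulting function is built from dilated side samples and one linear factor, and this determines the nodes.

Given an integer $N$ that bounds the size of the problem, set
\begin{equation}\label{eq:par}
R=N^{10},\qquad \eps=R^{-32},\qquad J=N^8\eps^{-2},\qquad m=J^4,
\end{equation}
and define the indexed family
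\begin{equation}\label{eq:nodes}
Z=\Big(\frac{l}{J^2}\,s_a+\frac1J\,e_c\ :\ 0\le l\le J^2,\ a\in[m],\ 0\le c\le d\Big).
\end{equation}
Algorithm~\ref{alg:npr} builds the pencil on these nodes. This pencil is indefinite, and its singular values need not have a gap, so truncating its rank is not stable. Algorithm~\ref{alg:pencil} uses a regularized resolvent in a random direction instead.

\begin{algorithm}[h]
\caption{NPR}\label{alg:npr}
\begin{algorithmic}[1]
\State {\bf Input:} $N$, side samples $s_1,\dots,s_m$, and approximate values $\hat f$ of $f$.
\State Query each point $y=\xi+\xi'+e_c$ with $\xi,\xi'\in Z$ and $0\le c\le d$ once. Set $\hat F(y)=e^{\|y\|^2/2}\hat f(y)$.
\State Set $W=\big([e^{\ip\xi{\xi'}/2}]_{\xi,\xi'}+J^{-12}\mathrm{Id}\big)^{-1/2}$.
\State Set $\hat H_0=N^{-2}\,W[\hat F(\xi+\xi')]_{\xi,\xi'}W$ and $\hat H_c=N^{-3}\,W[\hat F(\xi+\xi'+e_c)]_{\xi,\xi'}W$ for $c\in[d]$.
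\State Run Algorithm~\ref{alg:pencil} on $\hat H_0,\dots,\hat H_d$.
\State {\bf Output:} for each returned $\hat\mu$, the point with coordinates $\ln\max\{N\hat\mu_c,N^{-1/2}\}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Joint eigenvalues of a noisy singular pencil}\label{alg:pencil}
\begin{algorithmic}[1]
\State {\bf Input:} real symmetric $\hat H_0,\dots,\hat H_d$ and an integer $R$.
\State {\bf Initialization:} set $b=R^{-16}$ and $\eps=b^2$. Draw $u$ uniformly from $[-1,1]^d$.
\State {\bf Iteration:} for each $\vartheta\in\eps\mathbb Z\cap[-d,d]$:
\begin{itemize}
\item Set $\hat S=\im b\,\big(\sum_{c\in[d]}u_c\hat H_c-\vartheta\hat H_0+\im b\,\mathrm{Id}\big)^{-1}$ and $X_c=\hat S\hat H_c\hat S$ for $0\le c\le d$. Skip this $\vartheta$ if $X_0=0$.
\item Take unit vectors with $v_1^*X_0v_2=\|X_0\|$. Let $\hat\mu$ be the projection of $\big(\operatorname{Re}(v_1^*X_cv_2)/\|X_0\|\big)_{c\in[d]}$ onto the unit ball.
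\item Set $Y=\sum_{c\in[d]}(\hat H_c-\hat\mu_c\hat H_0)^2$. Keep $\hat\mu$ if $\hat H_0-R^{10}Y$ or $-\hat H_0-R^{10}Y$ has an eigenvalue of at least $1/(2R)$.
\end{itemize}
\State {\bf Output:} a greedily chosen maximal set of kept points with pairwise distances above $R^{-2}$.
\end{algorithmic}
\end{algorithm}

\subsection{Application to DOMKL}

A learner has no access to the separate updates of distant learners. Its own parameter mixes all of them, with the following weights.

\begin{lemma}\label{lem:gain}
There are numbers $\Gamma_{kj}(l)$ and $\Gamma_\infty\ge1/(\rho K^2)$, depending only on the graph, $\rho$ and $\eta$, such that
\begin{equation}\label{eq:mix}
\theta_{k,t+1}=\sum_{j=1}^K\sum_{s=1}^t\Gamma_{kj}(t-s)\,g_{j,s}\,z(x_{j,s}).
\end{equation}
For all $l\ge0$ they satisfy $|\Gamma_{kj}(l)|\le1/\rho$ and $|\Gamma_{kj}(l)-\Gamma_\infty|\le\rho^{-1}e^{-(l-1)/(4K^3)}$.
\end{lemma}
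\begin{IEEEproof}See Appendix~\ref{app:gain}.\end{IEEEproof}

Consensus thus carries every sample to every learner with a weight that does not decay with distance. Old samples almost cancel in the difference of two iterates. Learner $k$ applies NPR to such a difference, and uses its own inputs from other rounds as side samples.

\section{Reconstruction Analysis}\label{sec:analysis}

Let $N\ge100$ be an integer, and let $Q$ be the law of the side samples. The attacker does not need to know $Q$. We make three assumptions.
\begin{itemize}
\item {\bf (a1)} The inputs and the support of $Q$ lie in a known ball of radius $r\sigma$, and $n,\ d,\ e^{r^2}\le N$.
\item {\bf (a2)} The side samples are i.i.d.\ and independent of the inputs. For $j\ne k$, the conditional law of $x_j$ given $x_k$ is at most $NQ$ as a measure.
\item {\bf (a3)} $\sum_j|\alpha_j|\le1$. The coefficients may depend on anything except the attacker's random vector $u$.
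\end{itemize}
Assumption (a2) holds for i.i.d.\ inputs with an arbitrary law $Q$. It also holds for independent inputs with different laws if $Q$ is their average. Assumption (a3) is a normalization.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following holds under (a1)--(a3). NPR uses at most $N^C$ side samples, nonadaptive queries and operations. With probability at least $1-N^{-2}$, for all answers that satisfy $|\hat f-f|\le N^{-C}$ at the queried points:
\begin{enumerate}
\item it outputs no more points than $f$ has centers;
\item every center with $\Delta_i\ge1/N$ is within distance $\sigma N^{-2}$ of an output.
\end{enumerate}
If all centers have exposure at least $1/N$, the outputs correspond one-to-one to the centers.
\end{theorem}

\begin{corollary}\label{cor:rf}
Assume (a1)--(a3), and let $M\ge N^{3C}$ frequencies be drawn independently of the inputs and side samples. Let $\theta=\sum_j\alpha_jz(x_j)+e$ with $\|e\|\le N^{-C}/2$. Then NPR with $\hat f(y)=\theta\T z(y)$ satisfies the conclusions of Theorem~\ref{thm:main} with probability at least $1-1/N$.
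\end{corollary}

The corollary applies to any RF model trained from zero by gradient steps. It also applies to a sum of $K$ gradients released by secure aggregation, with $n=K$. The next theorem treats the fully decentralized case.

\begin{theorem}\label{thm:domkl}
There are absolute constants $C_1,C_2$ for which the following holds. Run DOMKL with $K,d\le N$ and $|g_{j,s}|\le G$ for a known $G$. Let the inputs be independent of each other and of the frequencies, with law $\Dc_j$ at learner $j$. Fix a learner $k$ such that $\Dc_j\le N\Dc_k$ for all $j$. Suppose that, for one bandwidth $\sigma$ of the dictionary, the inputs lie in a known ball of radius $\sigma\sqrt{\ln N}$ and $M\ge N^{C_2}$. Put $L=\lceil C_1K^3\ln N\rceil$, fix a round $t$, and call the rounds $s$ with $|s-t|\le L$ the window.

From $\theta_{k,t+L+1}-\theta_{k,t}$ and $N^{C_2}$ of its own inputs outside the window, learner $k$ can compute at most $K(2L+1)$ points in time $MN^{C_2}$. With probability at least $1-1/N$, they include a point within $\sigma N^{-2}$ of every $x_{j,t}$, $j\in[K]$, that has $|g_{j,t}|\ge G/N$ and leave-one-out distance at least $1/N$ among the inputs of the window.
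\end{theorem}

The labels are arbitrary, and no requirement depends on $t$ or on the horizon. The last theorem shows that the hypotheses of Theorem~\ref{thm:main} cannot be removed. An oracle has \emph{tolerance} $\nu$ if all its answers are within $\nu$ of $f$.

\begin{theorem}\label{thm:lower}
Let $\sigma=1$. Consider any algorithm, possibly adaptive and computationally unbounded, whose queries and outputs number at most $q$ in total.
\begin{enumerate}
\item If $\Delta_i\le\nu$, then an exact kernel machine on the centers other than $x_i$ is an oracle of tolerance $\nu$ for $f$.
\item Let $r^2=d$, let $Q$ be uniform on the sphere of radius $r$, and let $f=\kappa(x_1,\cdot)$ with $x_1\sim Q$. For some oracle of tolerance $e^{-r^2/4}$, the algorithm outputs a point within $r/2$ of $x_1$ with probability at most $qe^{-r^2/4}$, even if it has side samples.
\item Let $N=4^k$ with $k\ge4$. There are a random law $Q$ and a machine on $N$ i.i.d.\ inputs from $Q$ that satisfy (a1)--(a3) and have the following properties. With probability at least $1-\sqrt Ne^{-\sqrt N}$, every input is a center of exposure at least $1/N$. Yet for some oracle of tolerance $N^{-k/8}$, an algorithm without side samples outputs a point within distance $1$ of an input with probability at most $2kq\,e^{-\sqrt N/2}$.
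\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\sigma=1$ and center the ball at the origin. From $e^{r^2}\le N$ and $N\ge100$ we get $r^2\le\sqrt N/2$ and $e^r\le\sqrt N$. The proof rests on two lemmas. The first states that the nodes isolate every exposed center, with a norm that does not depend on $\eps$.

\begin{lemma}\label{lem:iso}
With probability at least $1-N^{-3}$ over the inputs and side samples, the following holds for every choice of the centers and every center with $\tau_i\ge1/N$. There is a function $\psi=\sum_{\xi\in Z}p_\xi E_\xi$ with
\[
\|\psi\|_*\le2N^3,\qquad \|p\|_1\le J^6,\qquad |\psi(x_j)-\delta_{ij}|\le\eps\quad\text{for all }j\in I .
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:iso}.\end{IEEEproof}

\begin{lemma}\label{lem:pencil}
Let $R\ge100$, $d\le R$ and $\eps=R^{-32}$. Let $H_0,\dots,H_d$ be real symmetric matrices of norm at most one, whose ranges lie in a common subspace of dimension $n_0\le R$. Fix at most $R$ points $\mu$ of the unit ball, each of which has a real unit vector $v$ with
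\begin{equation}\label{eq:eig}
|v\T H_0v|\ge1/R,\qquad \|(H_c-\mu_cH_0)v\|\le\eps\quad\text{for all }c\in[d].
\end{equation}
With probability at least $1-4R^{-2}$ over $u$, the following holds for all symmetric inputs with $\|\hat H_c-H_c\|\le\eps$, $0\le c\le d$. Algorithm~\ref{alg:pencil} returns at most $n_0$ points, and every fixed $\mu$ is within $1/R$ of one of them.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:pencil}.\end{IEEEproof}

We check the hypotheses of Lemma~\ref{lem:pencil} on the event of Lemma~\ref{lem:iso}.

\emph{(a) The exact pencil.} Put $\phi_j=N^{-1}W\,(E_\xi(x_j))_{\xi\in Z}$. For a unit vector $v$, the function $\sum_\xi(Wv)_\xi E_\xi$ has $\|\cdot\|_*$-norm at most one. By \eqref{eq:rkhs}, $\|\phi_j\|\le1$. By \eqref{eq:F}, exact answers would give
\[
H_0=\sum_{j\in I}\beta_j\phi_j\phi_j\T,\qquad H_c=\sum_{j\in I}\beta_j\mu_{j,c}\,\phi_j\phi_j\T,\qquad \mu_{j,c}=e^{x_{j,c}}/N\in[N^{-3/2},N^{-1/2}].
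\]
Hence $\|H_c\|\le1$ for $0\le c\le d$, $\|\mu_j\|\le1$, and $n_0\le|I|$.

\emph{(b) The noise.} Every query has norm at most $2r+2$, so $e^{\|y\|^2/2}\le e^{4r^2+4}\le N^5$. Also $|Z|\le J^7$ and $\|W\|^2\le J^{12}$. Answers within $J^{-21}$ of $f$ therefore give $\|\hat H_c-H_c\|\le J^{-2}N^5\le\eps$.

\emph{(c) The exposed centers.} Let $\Delta_i\ge1/N$. Both $|\alpha_i|$ and $\tau_i$ are at most one, so both are at least $1/N$. In particular $|\beta_i|\ge N^{-3/2}$. Take $\psi$ from Lemma~\ref{lem:iso} and put $w=NW^{-1}p$. Then $w\T\phi_j=\psi(x_j)$, and
\[
\tfrac14\le\psi(x_i)^2\le\|w\|^2=N^2\big(\|\psi\|_*^2+J^{-12}\|p\|^2\big)\le5N^8 .
\]
Moreover,
\[
|w\T H_0w|\ge N^{-3/2}(1-\eps)^2-\eps^2\ge\tfrac12N^{-3/2},
\]
and
\[
\|(H_c-\mu_{i,c}H_0)w\|=\Big\|\sum_{j\ne i}\beta_j(\mu_{j,c}-\mu_{i,c})\psi(x_j)\phi_j\Big\|\le N^{-1/2}\eps .
\]
Thus $v=w/\|w\|$ satisfies \eqref{eq:eig} with $\mu=\mu_i$ and $R=N^{10}$.

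Lemma~\ref{lem:pencil} now yields at most $|I|$ points, with one within $N^{-10}$ of each such $\mu_i$. The map in the last line of NPR is $N^{3/2}$-Lipschitz and sends $\mu_i$ to $x_i$. This proves both claims, with failure probability at most $N^{-3}+4R^{-2}\le N^{-2}$. All parameters in \eqref{eq:par} are fixed powers of $N$, which gives $C$.

Finally, $\tau_i\le\|\kappa(x_i,\cdot)-\kappa(x_j,\cdot)\|_\Hc\le\|x_i-x_j\|$ for distinct centers. Exposed centers are therefore at least $1/N$ apart, and no output is within $N^{-2}$ of two of them. This gives the one-to-one correspondence. \hfill$\blacksquare$

\subsection{Proofs of Corollary~\ref{cor:rf} and Theorem~\ref{thm:domkl}}

The queries depend only on the side samples. For a query $y$, the number $z(x_j)\T z(y)$ is an average of $M$ independent variables in $[-1,1]$ with mean $\kappa(x_j,y)$. By Hoeffding's inequality, all these averages are within $N^{-C}/2$ of their means, except with probability $2N^{C+1}e^{-N^C/8}\le N^{-2}$. On this event $|\theta\T z(y)-f(y)|\le N^{-C}$ at every query, however the coefficients depend on the frequencies. Corollary~\ref{cor:rf} follows.

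For Theorem~\ref{thm:domkl}, let $C_1$ be a large integer. Put $n=K(2L+1)\le6C_1N^5$ and
\[
\theta=\frac{\rho}{2Gn}\,(\theta_{k,t+L+1}-\theta_{k,t}).
\]
Expand $\theta$ by \eqref{eq:mix}. Each of the at most $n$ samples of the window has a coefficient of magnitude at most $1/n$, so (a3) holds. The earlier samples contribute a vector $e$. Both of their gains have lag at least $L$, so
\[
\|e\|\le K\sum_{l\ge L}e^{-(l-1)/(4K^3)}\le16N^{4-C_1/4}.
\]
A sample of round $t$ does not occur in $\theta_{k,t}$. Its gain is $\Gamma_{kj}(L)\ge\rho^{-1}(K^{-2}-2N^{-C_1/4})\ge1/(2\rho K^2)$. Under the conditions of the theorem, its exposure is at least
\[
\frac{1}{4nK^2N^2}\ge\frac1{N'},\qquad N'=24C_1N^9 .
\]
Choose $C_1$ so large that $16N^{4-C_1/4}\le(N')^{-C}/2$ for all $N\ge100$. The inputs of learner $k$ outside the window satisfy (a2) with $Q=\Dc_k$. They may influence the residuals, which (a3) allows. Corollary~\ref{cor:rf} with $N'$ in place of $N$ completes the proof. \hfill$\blacksquare$

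\subsection{Proof of Theorem~\ref{thm:lower}}

Part 1 follows by projecting $f$ onto $V_i$, since $\sup_y|h(y)|\le\|h\|_\Hc$.

For the other parts we define a set of \emph{blind} points. At these points $|f|$ is below the tolerance, and they are far from the inputs. The oracle answers zero at blind points and answers exactly elsewhere. Run the algorithm with all answers equal to zero. Its $q$ points are then independent of the hidden instance. If all of them are blind, the true run is the same and fails. It therefore suffices to bound the probability that a fixed point is not blind. We use the bound $\Pr(\ip we\ge t)\le e^{-dt^2/2}$, valid for a uniform unit vector $w\in\RR^d$, a fixed unit vector $e$ and $0\le t<1$ \cite[Lemma~2.2]{ball}.

In part 2, call $y$ blind if $\ip{x_1}y\le r\|y\|/\sqrt2$. Then $\|x_1-y\|^2\ge r^2/2$, so $f(y)\le e^{-r^2/4}$. A fixed point is not blind with probability at most $e^{-d/4}$.

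Part 3 uses a hidden parity, a device familiar from statistical query lower bounds \cite{goel}. Let $d=N$, and let $U=(u_1,\dots,u_k)$ be a uniformly random orthonormal frame. Let $Q$ be uniform on the cube $\{Us:s\in\{\pm1\}^k\}$. Then $r^2=k$ and $e^{r^2}\le N$. The $N$ inputs cover all $\sqrt N$ vertices, except with probability $\sqrt Ne^{-\sqrt N}$. Take $f=0$ if they do not, and otherwise take
\[
f(y)=2^{-k}\sum_{s}s_1\cdots s_k\,\kappa(Us,y)=e^{-\|y\|^2/2-k/2}\prod_{l=1}^k\sinh\ip{u_l}y .
\]
The Gram matrix is the $k$th tensor power of $\left(\begin{smallmatrix}1&e^{-2}\\e^{-2}&1\end{smallmatrix}\right)$, and $\tau_i^{-2}$ is a diagonal entry of its inverse. Hence $\Delta_i=2^{-k}(1-e^{-4})^{k/2}\ge1/N$.

Call $y$ blind if $|\ip{u_l}y|\le2^{-k/2}\|y\|$ for all $l$. A fixed point is not blind with probability at most $2ke^{-\sqrt N/2}$. Since $|\sinh a|\le|a|e^{a^2/6}$, a blind point satisfies
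\[
|f(y)|\le2^{-k^2/2}\|y\|^ke^{-\|y\|^2/4}\le(k2^{-k})^{k/2}\le2^{-k^2/4}=N^{-k/8}.
\]
Its projection on the range of $U$ has norm at most $\sqrt k\,2^{-k/2}\|y\|\le\|y\|/2$. Its distance from every vertex is thus at least $\sqrt{3k}/2>1$. \hfill$\blacksquare$

\section{Examples}\label{sec:examples}

Exposure is the product of a coefficient and a leave-one-out distance. We bound both factors in common situations. We use that $\tau_i^2$ is at least the smallest eigenvalue of the Gram matrix. For $n$ unit vectors with inner products of magnitude at most $1/(2n)$, this eigenvalue is at least $1/2$.

\subsubsection{Separated data and a kernel dictionary}
Let the inputs lie in a ball of radius $D$, with pairwise distances at least $D/\Lambda$. If
\[
\sigma^2\le\sigma_0^2:=\frac{D^2}{2\Lambda^2\ln 2n},
\]
then $\tau_i^2\ge1/2$ for all $i$. Consecutive values of $\sigma^2$ in the dictionary of \cite{chae} differ by a factor $\sqrt{10}$. If its range covers $\sigma_0^2$, it contains such a $\sigma$ with $e^{r^2}\le(2n)^{7\Lambda^2}$. For constant $\Lambda$, every input with an inverse polynomial coefficient is then recovered in polynomial time. A dictionary thus helps the attacker, who needs only one suitable kernel.

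\subsubsection{High-dimensional data and a wide kernel}
Let $\sigma=1$, and suppose that the cosines between distinct centers satisfy $|\cos|^k\le1/(2n)$ for some integer $k$. Keeping only the components of degree $k$ in $\Fc$ gives
\[
\tau_i^2\ge e^{-\|x_i\|^2}\|x_i\|^{2k}/(2\,k!).
\]
For $n\le d^a$ uniform points on the unit sphere, with $a$ a fixed integer and $d$ large, all cosines are at most $d^{-1/4}$ in magnitude with high probability. Then $k=4a+1$ works, and $\tau_i$ is bounded below by a constant. The number of samples can therefore be any fixed power of the dimension.

\subsubsection{Noisy labels}
For the square loss, \eqref{eq:theta} gives $g_{j,t}=2(y_{j,t}-\tilde y)/(1+2/a_j)$. Here $a_j=\eta+\rho|\Nc_j|$, and $\tilde y$ is determined by $x_{j,t}$ and the past. If the label has conditional density at most $B$, the residual condition of Theorem~\ref{thm:domkl} fails with probability at most $BG(1+2/\rho)/N$.

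\section{Conclusion}\label{sec:con}

A Gaussian kernel machine reveals its exposed training inputs, in polynomial time, to anyone who can evaluate it approximately and sample the population, unless the kernel is very narrow. Consensus passes this leakage to every participant in DOMKL. A general privacy guarantee for such protocols therefore cannot rest on the nonlinearity of the feature map. Two questions remain open. One is whether efficient reconstruction is possible with about $nd$ features, the threshold suggested in \cite{iurada}. The other is whether the full RF vector allows it without side samples, since Theorem~\ref{thm:lower} concerns query access only.

\appendices

\section{Proof of Lemma~\ref{lem:gain}}\label{app:gain}

Let $A=\operatorname{diag}(\eta+\rho|\Nc_k|)$, whose entries lie in $[\rho,\rho K]$. Let $B$ be $\rho/2$ times the graph Laplacian. Stack the vectors $\theta_{k,t}$, $\lambda_{k,t}$ and $g_{k,t}z(x_{k,t})$ as the rows of $\Theta_t$, $\Lambda_t$ and $\Xi_t$. The optimality condition of \eqref{eq:theta} and the update \eqref{eq:lambda} read
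\[
A\Theta_{t+1}=(A-B)\Theta_t-\Lambda_t+\Xi_t,\qquad \Lambda_{t+1}=\Lambda_t+B\Theta_{t+1}.
\]
Since $0\preceq B\prec A$, the eigenvalues $q$ of $\tilde B=A^{-1/2}BA^{-1/2}$ lie in $[0,1)$. Diagonalizing $\tilde B$ gives \eqref{eq:mix} with $\Gamma(l)=A^{-1/2}h_l(\tilde B)A^{-1/2}$, where
\[
h_0=1,\qquad h_{l+1}=(1-q)h_l-q\sum_{l'\le l}h_{l'}.
\]
Thus $h_1=1-2q$, and $h_{l+1}=(1-q)(2h_l-h_{l-1})$ for $l\ge1$. With $q=\sin^2\varphi$, induction gives
\[
h_l(q)=\cos^{l-1}\varphi\,\cos((l+1)\varphi).
\]
Hence $|h_l|\le1$, $h_l(0)=1$, and $|h_l(q)|\le e^{-q(l-1)/2}$ for $l\ge1$. The first bound gives $|\Gamma_{kj}(l)|\le1/\rho$. The kernel of $\tilde B$ is spanned by $A^{1/2}\mathbf 1$. It contributes $\Gamma_\infty=1/\operatorname{tr}A\ge1/(\rho K^2)$ to every entry of $\Gamma(l)$.

A unit vector orthogonal to $\mathbf 1$ has two entries that differ by at least $K^{-1/2}$. Cauchy--Schwarz along a path between them shows that the nonzero Laplacian eigenvalues are at least $K^{-2}$. The matrix $\tilde B$ has the same eigenvalues as $B^{1/2}A^{-1}B^{1/2}\succeq B/(\rho K)$. Its nonzero eigenvalues are therefore at least $1/(2K^3)$. This gives the last bound for $l\ge1$, and for $l=0$ it follows from $|h_0|=1$. \hfill$\blacksquare$

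\section{Proof of Lemma~\ref{lem:iso}}\label{app:iso}

Write $t_l=l/J$. For $x$ and $y$ in the ball, \eqref{eq:rkhs} gives $\|E_x\|\le\sqrt N$, $|h(y)|\le\sqrt N\|h\|$ and $|h(y)|\le N\|h\|_*$.

\emph{(a) The Nystr\"om residual is small off the diagonal.} For $y$ in the ball, define $B_y:\RR^J\to\Fc$ by $B_yv=J^{-1/2}\sum_{l\in[J]}v_lE_{t_ly}$. Then $\|B_y\|^2\le N$ and $B_y^*h=J^{-1/2}(h(t_ly))_{l\in[J]}$. Put
\[
\Sigma=\sum_{a\in[m]}B_{s_a}B_{s_a}^*,\qquad \Pi=N(\Sigma+N)^{-1},\qquad q_k=\Pi E_{x_k}.
\]
Note that $0\preceq\Pi\preceq\mathrm{Id}$. We use a leave-one-out argument of the kind used for ridge regression in \cite{mourtada}. Fix $x$, draw $y\sim Q$ independently, and let $\Sigma_+=\Sigma+B_yB_y^*$ and $\Pi_+=N(\Sigma_++N)^{-1}$. The resolvent identity gives
\[
B_y^*\Pi=\big(\mathrm{Id}+B_y^*(\Sigma+N)^{-1}B_y\big)B_y^*\Pi_+ ,
\]
and the first factor on the right has norm at most $2$. The points $s_1,\dots,s_m,y$ are exchangeable, and $\Pi_+\Sigma_+\Pi_+\preceq N/4$. Therefore
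\[
\EE\|B_y^*\Pi E_x\|^2\le\frac4{m+1}\,\EE\ip{E_x}{\Pi_+\Sigma_+\Pi_+E_x}\le\frac{N^2}m .
\]
By (a2), $\EE\sum_lq_k(t_lx_j)^2\le JN^3/m$ for $j\ne k$. Apply Markov's inequality and a union bound over the pairs. Except with probability $N^5J^3/m\le N^{-3}$,
\begin{equation}\label{eq:off}
|q_k(t_lx_j)|\le1/J\qquad\text{for all } j\ne k\text{ in }[n]\text{ and all }l\in[J].
\end{equation}
The rest of the proof is deterministic given \eqref{eq:off}.

\emph{(b) Repairing the diagonal.} Fix $k$ and write $x=x_k$. Identity \eqref{eq:key} is the formula $e^a=1+a\int_0^1e^{ta}dt$ with $a=\ip x{y-x}$, multiplied by $e^{\|x\|^2}$. It says that $E_x=e^{\|x\|^2}+\ell\,\Phi$, where
\[
\ell(y)=\ip xy-\|x\|^2,\qquad \Phi=\int_0^1e^{(1-t)\|x\|^2}E_{tx}\,dt,\qquad \|\Phi\|\le N .
\]
We discretize both factors. Let
\[
\tilde\ell(y)=J\sum_{c\in[d]}x_{k,c}\,(e^{y_c/J}-1)-\|x\|^2,\qquad
\Ac h=\sum_{l\in[J]}w_l\,h(t_l\,\cdot),\qquad w_l=\int_{t_{l-1}}^{t_l}e^{(1-t)\|x\|^2}dt .
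\]
Orthogonality of the monomials gives $\|\tilde\ell-\ell\|^2=\|x\|^2\sum_{\nu\ge2}J^{2-2\nu}/\nu!\le r^2/J^2$. It also gives $\|\tilde\ell\|^2\le r^4+2r^2\le N$. Since $\sum_lw_l\le N$, we have $\|\Ac\|\le N$. Further,
\[
\|\partial_tE_{tx}\|^2=(\|x\|^2+t^2\|x\|^4)e^{t^2\|x\|^2}\le N^2,
\]
so $\|\Ac E_x-\Phi\|\le N^2/J$. Now define
\[
\tilde E_k=e^{\|x\|^2}+\tilde\ell\cdot\Ac(E_x-q_k).
\]
Then
\[
\tilde E_k-E_x=-\tilde\ell\cdot\Ac q_k+\zeta,\qquad \zeta=\tilde\ell\cdot(\Ac E_x-\Phi)+(\tilde\ell-\ell)\Phi .
\]
The product inequality in \eqref{eq:rkhs} gives $\|\zeta\|_*\le N^3/J$ and
\begin{equation}\label{eq:norm}
\|\tilde E_k-E_{x_k}\|_*\le N^{3/2}\|q_k\|+N^3/J .
\end{equation}
At $x_j$ with $j\ne k$, we have $|\tilde\ell|\le N$, and $|\Ac q_k|\le N/J$ by \eqref{eq:off}. At $x_k$ we have $\ell=0$, so $|\tilde\ell|\le N/J$, while $|\Ac q_k|\le N^2$. In both cases $|\zeta|\le N^4/J$. Hence
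\begin{equation}\label{eq:point}
|\tilde E_k(x_j)-E_{x_k}(x_j)|\le2N^4/J\qquad\text{for all } j,k\in[n].
\end{equation}

Next, $\tilde E_k$ is a combination of the $E_\xi$ with $\xi\in Z$. Indeed,
\[
E_x-q_k=\frac1N\Sigma q_k=\frac1{NJ}\sum_{a,l}q_k(t_ls_a)E_{t_ls_a},
\]
and these coefficients have $\ell_1$-norm at most $m$. The operator $\Ac$ moves the nodes to $(ll'/J^2)s_a$ and multiplies this norm by at most $N$. The function $\tilde\ell$ combines the $E_{e_c/J}$, $0\le c\le d$, with $\ell_1$-norm at most $2J\sqrt d\,r+r^2\le JN$. Since $E_\xi E_{\xi'}=E_{\xi+\xi'}$, all resulting nodes belong to $Z$. The coefficients of $\tilde E_k$ have $\ell_1$-norm at most $N+N^2Jm\le2N^2J^5$.

\emph{(c) The isolating function.} The functions $e^{-\|x_j\|^2/2}E_{x_j}$ have Gram matrix $[\kappa(x_j,x_k)]$. So the component of $E_{x_i}$ orthogonal to the other centers has norm at least $\tau_i\ge1/N$. Dividing it by its squared norm gives $h_0\in\Fc$ with $\|h_0\|\le N$ and $h_0(x_j)=\delta_{ij}$ on $I$. Let $h\in\Fc$ minimize
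\[
\|h\|^2+(2N/\eps)^2\sum_{j\in I}(h(x_j)-\delta_{ij})^2 .
\]
Comparison with $h_0$ gives $\|h\|\le N$ and $\sum_j(h(x_j)-\delta_{ij})^2\le\eps^2/4$. Stationarity gives
\[
h=\sum_{k\in I}\gamma_kE_{x_k},\qquad \gamma_k=(2N/\eps)^2(\delta_{ik}-h(x_k)).
\]
Hence $\|\gamma\|_1\le2N^2\sqrt n/\eps\le N^3/\eps$.

Set $\psi=\sum_{k\in I}\gamma_k\tilde E_k$. Its coefficients satisfy $\|p\|_1\le2N^5J^5/\eps\le J^6$. By \eqref{eq:point},
\[
|\psi(x_j)-\delta_{ij}|\le\eps/2+2N^7/(\eps J)\le\eps .
\]
It remains to bound the norm without a factor $1/\eps$. We have $\|q_k\|^2\le\ip{E_{x_k}}{\Pi E_{x_k}}$, and $\ip{E_{x_j}}{\Pi E_{x_k}}=q_k(x_j)$. By \eqref{eq:off} with $l=J$,
\[
\sum_k\gamma_k^2\|q_k\|^2\le\ip h{\Pi h}-\sum_{j\ne k}\gamma_j\gamma_kq_k(x_j)\le N^2+\|\gamma\|_1^2/J\le N^2+1 .
\]
By \eqref{eq:norm} and Cauchy--Schwarz,
\[
\|\psi\|_*\le\|h\|+N^{3/2}\sqrt{n(N^2+1)}+\|\gamma\|_1N^3/J\le2N^3 .
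\]
This proves the lemma. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:pencil}}\label{app:pencil}

\emph{(a) A random member of the pencil.} In a linear space of matrices, every member maps the kernel of a member of maximal rank into its range. This fact underlies the theorem of Flanders \cite{flanders}. We prove a quantitative form of it by bounding the variation of a rational function, in the spirit of \cite{leveque}.

Fix one of the points $\mu$, and put
\[
T_c=H_c-\mu_cH_0,\qquad T=\sum_{c\in[d]}u_cT_c,\qquad S=\im b\,(T+\im b\,\mathrm{Id})^{-1}.
\]
Since $T$ is real symmetric, $\|S\|\le1$ and $S\T=S$. Differentiation gives
\[
ST_cS=-\im b\,\partial S/\partial u_c .
\]
On the orthogonal complement of the common subspace, $S$ is the identity. Take a real orthonormal basis of the subspace, and fix all coordinates of $u$ except $u_c$. By Cramer's rule, the real and imaginary parts of each of the $n_0^2$ entries of $S$ are ratios of real polynomials in $u_c$ of degree at most $2n_0$. They take values in $[-1,1]$. Such a function is either constant or takes each value at most $2n_0$ times, so its total variation is at most $4n_0$. Since $u_c$ has density $1/2$,
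\[
\EE\|ST_cS\|\le4n_0^3b .
\]
The sum of these expectations over $c$ and over the points $\mu$ is at most $4R^5b=4R^{-11}$. By Markov's inequality, with probability at least $1-4R^{-2}$,
\begin{equation}\label{eq:flat}
\|ST_cS\|\le R^{-9}\qquad\text{for all $c$ and all fixed $\mu$.}
\end{equation}
This event does not involve the $\hat H_c$. We assume it from now on.

\emph{(b) Each $\mu$ is found.} Consider a grid point $\vartheta$ within $\eps$ of $u\T\mu$. The matrix $\sum_cu_c\hat H_c-\vartheta\hat H_0$ differs from $T$ by at most $(2d+1)\eps\le3Rb^2$. The resolvent identity gives $\|\hat S-S\|\le3Rb$, and thus $\|X_c-SH_cS\|\le7Rb$ for $0\le c\le d$. With \eqref{eq:flat},
\[
\|X_c-\mu_cX_0\|\le R^{-9}+14Rb\le2R^{-9}.
\]
Let $v$ satisfy \eqref{eq:eig}. Then $\|Sv-v\|=\|(T+\im b\,\mathrm{Id})^{-1}Tv\|\le d\eps/b\le Rb$. Hence
\[
\|X_0\|\ge|(Sv)\T H_0Sv|-7Rb\ge1/R-9Rb\ge1/(2R).
\]
Each ratio $v_1^*X_cv_2/\|X_0\|$ is therefore within $4R^{-8}$ of $\mu_c$. Projection onto the unit ball does not increase the error, so $\|\hat\mu-\mu\|\le R^{-7}$.

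It follows that $\|(\hat H_c-\hat\mu_c\hat H_0)v\|\le3\eps+R^{-7}\le2R^{-7}$, and so $R^{10}v\T Yv\le4R^{-3}$. Since $|v\T\hat H_0v|\ge1/R-\eps$, the point $\hat\mu$ is kept. By maximality, some output is within $R^{-2}+R^{-7}\le1/R$ of $\mu$.

\emph{(c) The list is short.} Every kept point $\hat\mu$ has a real unit vector $v$ with $|v\T\hat H_0v|-R^{10}v\T Yv\ge1/(2R)$. Since $\|\hat H_0\|\le1+\eps$, this implies
\[
|v\T H_0v|\ge\frac1{3R},\qquad \Big(\sum_c\|(H_c-\hat\mu_cH_0)v\|^2\Big)^{1/2}\le2R^{-5}.
\]
For two outputs $\hat\mu,\hat\mu'$ with vectors $v,v'$, symmetry of the matrices gives
\[
(\hat\mu_c-\hat\mu'_c)\,v\T H_0v'=v\T(H_c-\hat\mu'_cH_0)v'-(v')\T(H_c-\hat\mu_cH_0)v .
\]
Thus $\|\hat\mu-\hat\mu'\|\,|v\T H_0v'|\le4R^{-5}$, and $|v\T H_0v'|\le4R^{-3}$. If there were $n_0+1$ outputs, the matrix of the values $v\T H_0v'$ would be strictly diagonally dominant, because $4n_0R^{-3}<1/(3R)$. It would then have rank $n_0+1$, which exceeds the rank of $H_0$. \hfill$\blacksquare$

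\end{document}
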